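# The Generalized Normal of the Graph Laplacian and a Sharp Threshold for Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and Tewodrose showed that, at sufficiently regular border points of a manifold with kinks, the rescaled Gaussian graph Laplacian converges to a derivative along a *generalized normal*. We ask what the existence of this limit says about the border. We allow any Borel set of finite volume in a $d$-dimensional $C^1$ submanifold of Euclidean space, $d\ge2$. We use the Euclidean distance and scale the normal to have length one at smooth border points. The points where the normal exists and is nonzero form a set of Hausdorff dimension at most $d-1$. Those where it is longer than $1/2$ form a countably $(d-1)$-rectifiable set. The constant $1/2$ is sharp: every length in $(0,1/2]$ occurs on a set of non-$\sigma$-finite $(d-1)$-measure, in a domain that is Hölder of every order below one. We also show that, outside a meagre subset of the border, a nonzero limit forces the border to be locally Lipschitz.

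## 1. From Graph Laplacians to Normals

Let $\Sigma\subset\mathbb R^D$ be an embedded $C^1$ submanifold of dimension $d\ge2$, and let $M\subset\Sigma$ be a Borel set of finite volume. When $\Sigma=\mathbb R^d$, the volume may be infinite. Draw independent samples $X_1,\dots,X_n$ with law $p\,1_M\,\mathrm{vol}$, where $p$ is bounded, positive and continuous on $\Sigma$. The **continuous** and **discrete graph Laplacians** are

$$L_tf(x)=\frac1{t^{d/2+1}}\int_M e^{-|x-y|^2/t}\big(f(x)-f(y)\big)p(y)\,d\mathrm{vol}(y),$$

$$L_{n,t}f(x)=\frac1{n\,t^{d/2+1}}\sum_{j=1}^n e^{-|x-X_j|^2/t}\big(f(x)-f(X_j)\big).$$

Their leading behavior at $x\in\Sigma$ is governed by the vector

$$N_r(x):=\frac{2\pi^{-(d-1)/2}}{r^{d+1}}\int_M e^{-|y-x|^2/r^2}(y-x)\,d\mathrm{vol}(y).$$

Indeed, for Lipschitz $f\in C^1(\mathbb R^D)$, dominated convergence gives

$$\sqrt t\,L_tf(x)=-\tfrac12\pi^{(d-1)/2}p(x)\,\nabla f(x)\cdot N_{\sqrt t}(x)+o(1).\tag{1}$$

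Thus $\sqrt t\,L_tf(x)$ converges for all such $f$ exactly when the **generalized normal**

$$\nu(x):=\lim_{r\downarrow0}N_r(x)$$

exists. The discrete operator gives the same criterion, for convergence in probability, when $t_n\to0$, $t_{n+1}/t_n\to1$ and $nt_n^{d/2}\to\infty$. This is because $\sqrt t\,L_{n,t}f(x)$ has variance $O(1/(nt^{d/2}))$ and $r\,\partial_rN_r(x)$ is bounded as $r\downarrow 0$.

Pal and Tewodrose (2025a,b) proved that the limit exists at Lipschitz and continuously directionally differentiable (LCDD) border points, and at cusps. Their vector $v_g(x)$ equals $\omega_{d-1}\nu(x)$, where $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. So $\nu$ is the inward unit normal at a smooth border point, and $|\nu|=\sin(\beta/2)$ at a planar corner of angle $\beta$.

In these results the geometry is assumed and the limit is deduced. We reverse the direction: *if the graph Laplacian reports a normal at each point of a set, is there a hypersurface to which it is normal?*

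## 2. From Tangent Cones to Blow-Ups

The **border** $\Gamma$ of $M$ is the set of $x\in\Sigma$ all of whose neighborhoods meet both $M$ and $\Sigma\setminus M$ in positive volume. It is closed in $\Sigma$, and $\nu=0$ on $\Sigma\setminus\Gamma$. We write $\mathcal H^s$ for Hausdorff measure. A subset of $\Sigma$ is **rectifiable** if countably many Lipschitz hypersurfaces of $\Sigma$ cover it up to an $\mathcal H^{d-1}$-null set. Using $C^1$ hypersurfaces gives the same notion.

**From cones to densities:** Since $M$ need not have tangent cones, we use weak limits. Let $\mathcal B$ be the set of measurable functions $\theta:\mathbb R^d\to[0,1]$. It is compact and metrizable in the weak-$*$ topology. For $\theta\in\mathcal B$ put

$$N_r\theta(x):=2\pi^{-(d-1)/2}\int\theta(x+rz)\,z\,e^{-|z|^2}dz,\qquad u(x,t):=\pi^{-d/2}\int\theta(x+\sqrt t\,z)\,e^{-|z|^2}dz.$$

The function $u$ takes values in $[0,1]$, is real analytic in $x$, and satisfies

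$$4\partial_tu=\Delta u,\qquad N_{\sqrt t}\,\theta=\sqrt{\pi t}\;\nabla u(\cdot,t).\tag{2}$$

We have the scaling rule $N_\rho[\theta(x+r\,\cdot)](z)=N_{r\rho}\theta(x+rz)$. If $\theta_k\to\theta$ weak-$*$, then $N_r\theta_k\to N_r\theta$ locally uniformly for each $r$, since these functions converge pointwise and are equi-Lipschitz. A **blow-up** of $\theta$ at $x$ is a weak-$*$ limit of $\theta(x+r_k\,\cdot)$ with $r_k\to0$.

**From submanifolds to flat space:** Given $x_0\in\Sigma$, write $\Sigma$ near $x_0$ as a graph $\Phi$ over a small ball of $T_{x_0}\Sigma=\mathbb R^d$, with $\Phi(0)=x_0$. Let $\theta_0$ be the indicator of $\Phi^{-1}(M)$. Then

$$N_r(\Phi(y))-N_r\theta_0(y)\to0\qquad\text{as }(y,r)\to(0,0).\tag{3}$$

To see this, note that the part of $M$ outside the chart contributes an exponentially small term. Inside the chart, $\zeta=(\Phi(y+rz)-\Phi(y))/r$ tends to $z$ and satisfies $|z|\le|\zeta|\le2|z|$, while the Jacobian is bounded and tends to $1$. Dominated convergence gives (3). When $\Sigma=\mathbb R^d$ we simply take $\theta_0=1_M$.

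## 3. Main Results

Below, a condition on $\nu(x)$ includes the requirement that $\nu(x)$ exist.

**Theorem 1.1 (Rectifiability above one half).** *Let $M\subset\Sigma$ be as in Section 1.*

1. *The set $\{\nu\ne0\}$ has Hausdorff dimension at most $d-1$.*
2. *The set $\{|\nu|>1/2\}$ is rectifiable.*
3. *If $\Sigma=\mathbb R^d$ and $M=\{x_d>\gamma(x_1,\dots,x_{d-1})\}$ for a Borel function $\gamma$, then $\{\nu\cdot e_d\neq0\}$ is rectifiable.*
4. *If $S$ is a $C^1$ hypersurface of $\Sigma$, then $\nu(x)\perp T_xS$ at $\mathcal H^{d-1}$-almost every $x\in S$ where $\nu(x)$ exists.*

**Theorem 1.2 (Sharpness of one half).** *Let $d\ge2$ and $0<\kappa\le1/2$. There is a function $\gamma:\mathbb R\to[0,1]$, Hölder continuous of every order $\alpha<1$, such that for $M=\{x_d>\gamma(x_1)\}\subset\mathbb R^d$ the set $\{\nu=\kappa e_1\}$ is not $\sigma$-finite for $\mathcal H^{d-1}$. In particular, this set is not rectifiable.*

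**Theorem 1.3 (Generic necessity of the LCDD condition).** *Let $M\subset\Sigma$ be as in Section 1. Outside a meagre subset of $\Gamma$, every $x_0\in\Gamma$ with $\nu(x_0)\ne0$ satisfies $|\nu(x_0)|=1$. Moreover, in the chart at $x_0$ and up to a null set, $M$ is locally the epigraph of a Lipschitz function that is differentiable at the origin.*

Theorem 1.1 assumes nothing about the measure, perimeter or density of the border. Theorem 1.2 shows that $|\nu|>1/2$ cannot be relaxed even to $|\nu|\ge1/2$, and that in item 3 the condition $\nu\cdot e_d\ne0$ cannot be relaxed to $\nu\ne0$. By Theorem 1.3, if $\nu$ exists and is nonzero throughout $\Gamma$, then a dense open part of $\Gamma$ is Lipschitz.

The threshold has a simple origin. A blow-up can report the same normal along two parallel hyperplanes, but only if two jumps of size $|\nu|$ fit inside $[0,1]$. We prove Theorems 1.1 and 1.3 here, and Theorem 1.2 in Section 4.

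### 3.1 Points with the same normal at all scales

For $\theta\in\mathcal B$ and $v\in\mathbb R^d\setminus\{0\}$, write $e=v/|v|$ and

$$Z(\theta,v):=\{x\in\mathbb R^d:\ N_r\theta(x)=v\text{ for all }r>0\}.$$

Call a pair $(\mathcal C,v)$ **admissible** in either of two cases:

- $\mathcal C=\mathcal B$ and $|v|>1/2$;
- $\mathcal C$ consists of the functions in $\mathcal B$ that are nondecreasing in $x_d$, and $v\cdot e_d\neq0$.

In both cases $\mathcal C$ is weak-$*$ compact and invariant under translations and dilations.

**Lemma 1.** *Let $v\ne0$ and $Z=Z(\theta,v)$.*

*(a) $Z$ is contained in countably many connected real-analytic hypersurfaces.*

*(b) If $\mathcal H^{d-1}(Z)>0$, then $\theta(x)=\vartheta(x\cdot e)$ a.e. for some $\vartheta$, and $Z$ is the union of the hyperplanes $\{x\cdot e=a\}$ for which*

$$\vartheta(a+s)-\vartheta(a-s)=|v|\quad\text{for a.e. }s>0.\tag{4}$$

*(c) If in addition $\theta\in\mathcal C$ with $(\mathcal C,v)$ admissible, then $Z$ is a single hyperplane.*

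**Proof** (a) The analytic function $g=\sqrt\pi\,\partial_eu(\cdot,1)-|v|$ vanishes on $Z$. It is not identically zero, because $u$ is bounded. Each zero of $g$ has finite order, so it lies in one of the analytic hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. Each of these has countably many components.

(b) One of these components, $S$, meets $Z$ in positive measure. For each $r$, the restriction of $N_r\theta-v$ to $S$ is analytic, so $S\subset Z$. Integrating (2) along a curve in $S$ gives

$$u(y,t)-u(x,t)=\frac{v\cdot(y-x)}{\sqrt{\pi t}},\qquad x,y\in S.$$

The left side stays bounded as $t\downarrow0$, so $v\cdot(y-x)=0$. Hence $S$ is an open part of a hyperplane $\Pi\perp v$, and $\Pi\subset Z$ by analyticity.

Let $\tau\perp v$ and $U=\partial_\tau u$. On $\Pi\times(0,\infty)$ we have $\nabla u=v/\sqrt{\pi t}$, so $U=\partial_eU=0$ there. If $\Delta'$ is the Laplacian along $\Pi$, the heat equation gives

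$$\partial_e^{k+2}U=(4\partial_t-\Delta')\,\partial_e^kU.$$

By induction all $\partial_e^kU$ vanish on $\Pi\times(0,\infty)$, and analyticity yields $U\equiv0$. Letting $t\downarrow0$, we obtain $\theta(x)=\vartheta(x\cdot e)$. With $a=x\cdot e$,

$$N_r\theta(x)=e\int_0^\infty\big[\vartheta(a+rs)-\vartheta(a-rs)\big]\,2s\exp(-s^2)\,ds.\tag{5}$$

By uniqueness for the Laplace transform, this equals $v$ for all $r$ if and only if (4) holds.

(c) Suppose (4) holds at two levels $a<b$. For a.e. $s\in(a,b)$,

$$\vartheta(2a-s)=\vartheta(s)-|v|,\qquad\vartheta(2b-s)=\vartheta(s)+|v|.\tag{6}$$

Since $0\le\vartheta\le1$, this forces $|v|\le1/2$, which settles the first admissible case.

For a.e. $s>b$, (4) gives $\vartheta(2a-s)=\vartheta(2b-s)$, so $\vartheta$ is periodic on $(-\infty,b)$. In the second admissible case $\vartheta$ is also monotone. It is then constant on $(-\infty,b)$, contradicting the first identity in (6). ■

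We need a stable form of this lemma. Put

$$Z_\delta(\theta):=\{x\in\overline B(0,1):\ |N_r\theta(x)-v|\le\delta\text{ for all }r\in[\delta,1/\delta]\}.$$

**Lemma 2.** *Let $v\ne0$ and $\eta>0$.*

*(a) For $s>d-1$ there is $\delta>0$ such that, for every $\theta\in\mathcal B$, the set $Z_\delta(\theta)$ is covered by finitely many balls whose radii satisfy $\sum\rho_i^s\le\eta$.*

*(b) For $(\mathcal C,v)$ admissible there is $\delta>0$ such that, for every $\theta\in\mathcal C$, the set $Z_\delta(\theta)$ either is covered by finitely many balls with $\sum\rho_i^{d-1}\le\eta$, or lies in a slab of width $\eta$ orthogonal to $v$.*

**Proof** Otherwise there are counterexamples $\theta_k$ with $\delta_k\to0$, and we may assume $\theta_k\to\theta$ weak-$*$. Every limit of points $x_k\in Z_{\delta_k}(\theta_k)$, along any subsequence, lies in the compact set $K=Z(\theta,v)\cap\overline B(0,1)$. Hence any open set containing $K$ contains $Z_{\delta_k}(\theta_k)$ for large $k$.

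By Lemma 1, $\mathcal H^s(K)=0$ in case (a). In case (b), either $\mathcal H^{d-1}(K)=0$ or $K$ lies in a hyperplane orthogonal to $v$. Taking for the open set a suitable finite union of balls, or a slab, gives a contradiction. ■

### 3.2 A covering argument

For $\theta_0\in\mathcal B$ define

$$A=A(v,\delta,r_0):=\{x\in\mathbb R^d:\ |N_r\theta_0(x)-v|\le\delta\text{ for all }0<r\le r_0\}.$$

**Proposition 3.** *Let $v\neq0$.*

*(a) For $s>d-1$ there is $\delta>0$ such that $\mathcal H^s(A)=0$ for all $r_0$.*

*(b) If $\theta_0\in\mathcal C$ with $(\mathcal C,v)$ admissible, there is $\delta>0$ such that $A$ is rectifiable for all $r_0$.*

**Proof** By scaling, for $x\in A$ and $r\le\delta r_0$,

$$A\cap\overline B(x,r)\subset x+r\,Z_\delta\big(\theta_0(x+r\,\cdot)\big).\tag{7}$$

(a) Take $\delta$ from Lemma 2(a) with $\eta=2^{-s-1}$. Discard the covering balls that miss $A$, and recenter the others on $A$, doubling their radii. This covers $A\cap\overline B(x,r)$ by balls centered on $A$ with $\sum\rho_i^s\le r^s/2$. Iteration gives $\mathcal H^s(A)=0$.

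(b) Put $m=d-1$ and take $\delta$ from Lemma 2(b) with $\eta=\frac12\,20^{-m}$. Let $B$ be a closed ball of radius $R\le\delta r_0/2$.

*Claim.* The set $A\cap B$ is covered by one Lipschitz graph and countably many balls with $\sum\rho_i^m\le R^m/2$.

Call a radius $r\le2R$ *thin* at $x\in A\cap B$ if $A\cap\overline B(x,r)$ is covered by finitely many balls with $\sum\rho_i^m\le\eta r^m$. If $r$ is not thin at $x$, then (7) and Lemma 2(b) give

$$|(y-x)\cdot e|\le\eta r\qquad\text{for all }y\in A\cap\overline B(x,r).\tag{8}$$

If $2R$ is thin at some point, the claim follows at once. Assume it is thin at no point.

Let $A_0$ be the set of points of $A\cap B$ with no thin radius. Applying (8) with $r=|x-y|$ shows that $A_0$ lies in a Lipschitz graph over $e^\perp$.

For every other $x\in A\cap B$, choose a thin radius $r_x$ larger than half the supremum of the thin radii at $x$. By the $5r$-covering theorem (Mattila, 1995, Theorem 2.1), there are countably many such points $x_i$, with radii $r_i$, for which the balls $\overline B(x_i,r_i/5)$ are disjoint and the balls $\overline B(x_i,r_i)$ cover $(A\cap B)\setminus A_0$.

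For $i\ne j$ we have $10|x_i-x_j|>2(r_i+r_j)$. So the radius $\min\{2R,10|x_i-x_j|\}$ is not thin at $x_i$, and it is at least $|x_i-x_j|$. By (8),

$$|(x_i-x_j)\cdot e|\le10\eta\,|x_i-x_j|\le\tfrac12|x_i-x_j|.$$

The projections of $x_i$ and $x_j$ to $e^\perp$ are therefore more than $(r_i+r_j)/10$ apart. The $m$-dimensional balls of radii $r_i/10$ around these projections are disjoint and lie in a ball of radius $2R$. Hence $\sum r_i^m\le(20R)^m$. Replacing each $\overline B(x_i,r_i)$ by its thin cover gives a total of at most $\eta(20R)^m=R^m/2$. This proves the claim.

Apply the claim to each new ball and repeat. After $k$ rounds, the part of $A\cap B$ outside countably many Lipschitz graphs is covered by balls with $\sum\rho_i^m\le2^{-k}R^m$. What remains after all rounds is $\mathcal H^m$-null. ■

### 3.3 Proofs of Theorems 1.1 and 1.3

**Proof of Theorem 1.1** Let $E$ be the set in item 1, 2 or 3. In item 1, also fix $s>d-1$. For $x_0\in E$, take the chart at $x_0$, put $v=\nu(x_0)$, and take $\delta$ from Proposition 3.

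By (3), $x_0$ has a neighborhood $V$ such that every $x\in V$ with $|\nu(x)-v|<\delta/2$ lies in $\Phi(A(v,\delta,1/k))$ for some $k$. By the Lindelöf property, countably many of the open sets $V\times B(v,\delta/2)$ cover $\{(x,\nu(x)):x\in E\}$. Items 1, 2 and 3 now follow from Proposition 3.

For item 4 we use Egorov's theorem. Almost every $x_0\in S$ where $\nu$ exists is a density point, in $S$, of a compact set $K\subset S$ on which $N_r\to\nu$ uniformly. In particular $\nu$ is continuous on $K$. Suppose $v=\nu(x_0)\ne0$, and let $\theta$ be a blow-up of $\theta_0$ at $0$ along radii $r_k$.

Every $z\in T_{x_0}S$ is a limit of points $y_k/r_k$ with $\Phi(y_k)\in K$. By (3), $N_\rho\theta(z)=\lim N_{\rho r_k}\theta_0(y_k)=v$ for all $\rho$. Thus $T_{x_0}S\subset Z(\theta,v)$. By Lemma 1, $Z(\theta,v)$ is a Lebesgue-null union of hyperplanes orthogonal to $v$. It can contain $T_{x_0}S$ only if $T_{x_0}S=v^\perp$. ■

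**Proof of Theorem 1.3** The sets

$$\Gamma_{j,k}=\{x\in\Gamma:\ |N_r(x)-N_{r'}(x)|\le1/k\text{ for all }r,r'\le1/j\}$$

are closed in $\Gamma$, so the union of their relative boundaries is meagre. Take $x_0\in\Gamma$ outside this union with $v=\nu(x_0)\ne0$. For each $k$, the point $x_0$ is interior to some $\Gamma_{j,k}$. Since $N_{1/j}$ is continuous, it follows that

$$N_r(x)\to v\qquad\text{as }(x,r)\to(x_0,0),\ x\in\Gamma.\tag{9}$$

Pass to the chart at $x_0$, and write $\Gamma$ also for its preimage. Let $y_k\in\Gamma$ with $y_k\to0$, and let $r_k\to0$. Along a subsequence, $\theta_0(y_k+r_k\,\cdot)\to\theta$ weak-$*$, and the sets $(\Gamma-y_k)/r_k$ converge locally to a closed set $F\ni0$. By (3) and (9), $F\subset Z(\theta,v)$, so $F$ is Lebesgue-null.

On each component of $\mathbb R^d\setminus F$, the function $\theta$ equals $0$ a.e. or $1$ a.e. It is not constant, because $N_1\theta(0)=v$. Hence $F$ disconnects $\mathbb R^d$, which implies $\mathcal H^{d-1}(F)>0$. Lemma 1(b) applies with $\vartheta$ taking only the values $0$ and $1$, so (4) gives $|v|=1$. Lemma 1(c) then gives $F\subset v^\perp$.

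Now choose $r_k=|y_k-y_k'|$, where $y'_k\in\Gamma$, $y_k'\ne y_k$ and $y_k'\to0$. The inclusion $F\subset v^\perp$ shows that chords of $\Gamma$ become orthogonal to $v$ as their endpoints approach $0$. Thus, near $0$, the set $\Gamma$ lies in a Lipschitz graph over $v^\perp$.

In a small cylinder, the two sides of this graph are connected and miss $\Gamma$, so $\theta_0$ is a.e. constant on each. The constants differ because $0\in\Gamma$. Therefore $\Gamma$ is the whole graph in the cylinder, and $M$ is one of its sides up to a null set. The property of the chords gives differentiability at $0$. ■

## 4. A Hölder Counterexample and an Application to Images

### 4.1 Proof of Theorem 1.2

We write $(x,y)$ for $(x_1,x_d)$; the other coordinates play no role. The idea is to create vertical walls out of fine oscillations and to split each wall in two at every generation.

**Step 1: a profile with two centers.** Define $P$ almost everywhere on $\mathbb R$ by

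$$P=\tfrac12\text{ on }(4k-1,4k+1),\qquad P=\tfrac12+\kappa\text{ on }(4k+1,4k+3),\qquad k=0,1,2,\dots,$$

and $P(-s)=1-P(s)$. Then $0\le P\le1$, since $\kappa\le1/2$, and

$$P(\pm1+s)-P(\pm1-s)=\kappa\quad\text{for a.e. }s>0.\tag{10}$$

Let $H(s)=\frac12+\frac\kappa2\operatorname{sign}s$. The function $P-H$ has a bounded primitive. Thus $P$, seen from far away, looks like a single jump of the same size $\kappa$.

**Step 2: cells.** Put $w_{10}=\ell_{10}=1$ and, for $n\ge10$,

$$a_n=\frac{w_n}{n^2},\qquad h_n=\frac{a_n}{n2^n},\qquad w_{n+1}=\frac{h_n}{n},\qquad \ell_{n+1}=\frac{\ell_n}{2^n}.$$

A *cell* of generation $n$ is a rectangle $I\times J$ with *base* $I=[c-w_n,c+w_n]$ and $|J|=\ell_n$. We start from $[-1,1]\times[0,1]$ in generation $10$.

Cut $J$ into equal *rows* $J^1,\dots,J^{2^n}$, numbered upward, and put $c_j^\pm=c\pm a_n-jh_n$. The *children* of the cell are the rectangles

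$$[c_j^\pm-w_{n+1},\,c_j^\pm+w_{n+1}]\times J^j,\qquad1\le j\le2^n.$$

Their bases are disjoint, and the union $U$ of these bases has length $4a_n/n^2$. For each row define

$$P_j(x)=P\Big(\frac{x-c}{a_n}\Big)+\kappa1_{(c_j^-,\,c-a_n)}(x)+\kappa1_{(c_j^+,\,c+a_n)}(x).$$

This is the rescaled profile with its two central jumps moved to $c_j^\pm$, a displacement of $jh_n\le a_n/n$. It takes values in $\{\frac12-\kappa,\frac12,\frac12+\kappa\}$ and is nondecreasing in $j$.

**Step 3: the function $\gamma$.** The numbers $w_n,a_n,h_n,w_{n+1}$ are integer multiples of $a_{n+1}$. So $I\setminus U$ is tiled by intervals of length $a_{n+1}$, called *teeth*, inside which every $P_j$ is constant.

Identify a tooth affinely with $(0,1)$. Assign to $\xi\in(0,1)$ the bottom of the first row with $P_j>\xi$, or the top of $J$ if there is no such row. For $y$ interior to $J^j$, this step function is below $y$ on a proportion exactly $P_j$ of the tooth. It is constant on each of the at most four pieces cut out by $\frac12-\kappa$, $\frac12$ and $\frac12+\kappa$.

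On each piece, let $\gamma$ equal this constant, except on two end intervals of relative length $1/n$, where we interpolate affinely. At the endpoints of the pieces, $\gamma$ equals the bottom of $J$, with one exception: at an endpoint of the base of a child, it equals the bottom of that child's row.

Repeat this in every cell. If $x$ lies in a base of every generation, let $\gamma(x)$ be the common point of the corresponding rows. Set $\gamma=0$ outside $[-1,1]$. Then $\gamma(I)\subset J$ for every cell $I\times J$.

Let $\gamma_n$ be obtained from $\gamma$ by replacing it, on each base of generation $n+1$, by its common value at the two endpoints. Then $|\gamma-\gamma_n|\le\ell_{n+1}$. Since $\ell_k/w_k=\prod_{10\le i<k}i^4$, the function $\gamma_n$ is Lipschitz with constant at most

$$C_\kappa\max_{k\le n}\frac{k\ell_k}{a_{k+1}}=e^{O(n\log n)}.$$

For $\ell_{n+1}\le|x-x'|\le\ell_n$ we obtain $|\gamma(x)-\gamma(x')|\le e^{O(n\log n)}|x-x'|$. As $\ell_n=2^{-n^2/2+O(n)}$, the function $\gamma$ is Hölder of every order $\alpha<1$.

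**Step 4: horizontal averages.** Write $\phi_y(x)=1_{\{\gamma(x)<y\}}$. Consider a cell of generation $n$, an interval $I'\subset I$, and $y$ interior to $J^j$. The interpolation affects a proportion $2/n$ of each tooth, and $I'$ cuts at most two teeth. Hence

$$\Big|\int_{I'\setminus U}(\phi_y-P_j)\Big|\le\frac{2|I'|}n+2a_{n+1}.\tag{11}$$

The set $U$ and the displacement of the two jumps contribute $O(a_n)$, and $P-H$ has a bounded primitive. So for a.e. $y\in J$,

$$\Big|\int_{I'}\big(\phi_y-H(\cdot-c)\big)\Big|\le\frac{2|I'|}n+Ca_n.\tag{12}$$

**Step 5: the generalized normal.** Call $y_0\in[0,1]$ *good* if $\operatorname{dist}(y_0,\ell_{n+1}\mathbb Z)>w_n$ for all large $n$. Since $\sum w_n/\ell_{n+1}<\infty$, almost every $y_0\in[0,1]$ is good, by the Borel–Cantelli lemma.

Let $(x_0,y_0)$ lie in nested cells $I_n\times J_n$ of all generations, with $y_0$ good. Let $c_n$ be the center of $I_n$, so that $|x_0-c_n|\le2a_n$. We show that $\nu=\kappa e_1$ at this point.

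For small $r$, choose $n$ with $(n+1)a_{n+1}<r\le na_n$. Then $a_{n+1}<r/n$ and $r\le w_n/n$. Let $J_{n+1}$ be the $j$th row of $J_n$, and define

$$G=H(\cdot-c_{n+1})\text{ on }I_{n+1},\qquad G=P_j\text{ elsewhere}.$$

Fix $R\ge1$. For small $r$, the square of half-side $Rr$ centered at $(x_0,y_0)$ lies in $I_n\times J_{n+1}$. We claim that, for a.e. $y$ with $|y-y_0|\le Rr$ and every interval $I'\subset[x_0-Rr,x_0+Rr]$,

$$\Big|\int_{I'}(\phi_y-G)\Big|\le\frac{CRr}n.\tag{13}$$

On $I'\setminus U$ use (11). On $I'\cap I_{n+1}$ use (12) in generation $n+1$. The other bases in $U$ have length $2h_n/n$, and their centers are at least $h_n$ apart. They meet $I'$ only if $Rr\ge h_n/2$, and then they occupy length at most $CRr/n$ in it. This proves (13).

We also have

$$\int_0^{Rr}\big|G(c_{n+1}+s)-G(c_{n+1}-s)-\kappa\big|\,ds\le\frac{CRr}n.\tag{14}$$

For $s<w_{n+1}$ the integrand vanishes by the definition of $H$. For $w_{n+1}<s<a_n$ it vanishes because $P_j$ has exactly one jump within distance $a_n$ of $c_{n+1}$, an upward jump of size $\kappa$ at $c_{n+1}$ itself.

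If $Rr\ge a_n$, compare $P_j$ with $P((\cdot-c_n+jh_n)/a_n)$. By (10), the latter satisfies the exact identity about $c_{n+1}$. The two functions differ only on intervals of length at most $a_n/n$, spaced at least $2a_n$ apart. This proves (14).

Let $\theta$ be any blow-up of $1_M$ at our point. Test (13) against rectangles and use $|x_0-c_{n+1}|=o(r)$. This shows that $\theta$ is also the weak-$*$ limit of the functions $z\mapsto G(c_{n+1}+rz_1)$ along the same radii. So $\theta(z)=\vartheta(z_1)$, and (14) gives $\vartheta(s)-\vartheta(-s)=\kappa$ for a.e. $s>0$. By (5), $N_1\theta(0)=\kappa e_1$. This holds for every blow-up, hence $\nu=\kappa e_1$.

**Step 6: size of the set.** For a good $y_0$, every cell that meets the line $\{y=y_0\}$ has two children meeting it. Different nested sequences give different points $x_0$. Thus $\{\nu=\kappa e_1\}$ meets a positive-measure family of lines parallel to $e_1$ in uncountable sets.

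A set of finite $\mathcal H^{d-1}$-measure meets almost every such line in a finite set (Mattila, 1995, Theorem 7.7). So a $\sigma$-finite set meets almost every such line in a countable set, and $\{\nu=\kappa e_1\}$ is not $\sigma$-finite. ■

### 4.2 Edges of gray-level images

The proof of Theorem 1.1 uses only $0\le\theta_0\le1$. Items 1, 2 and 4 therefore hold for any measurable image $\theta_0:\mathbb R^d\to[0,1]$, with $\nu=\lim N_r\theta_0$. By (2), $N_r\theta_0$ is the scale-normalized Gaussian gradient, the response underlying the edge detector of Canny (1986). At an ideal step edge, $|\nu|$ is the contrast.

In the plane, the points where this response converges to more than half the available contrast thus lie on countably many $C^1$ curves, up to zero length. The image itself need not converge under magnification. For example,

$$\theta_0(x)=\tfrac12+\tfrac13\operatorname{sign}x_d+\tfrac16\sin\log|x_d|$$

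has $\nu=\frac23e_d$ on $\{x_d=0\}$, but infinitely many different blow-ups at each such point.

The statements also have a form without the Gaussian. For $M\subset\mathbb R^d$, the normal $\nu(x)$ exists if and only if

$$r^{-d-1}\int_{M\cap B(x,r)}(y-x)\,dy$$

converges, and the limit is then $\omega_{d-1}\nu(x)/(d+1)$. Both quantities are multiplicative convolutions of the bounded function $s\mapsto\int_{\mathbb S^{d-1}}1_M(x+s\xi)\,\xi\,d\sigma(\xi)$. Their kernels have Mellin transforms proportional to $\Gamma((d+1+i\tau)/2)$ and $(d+1+i\tau)^{-1}$, which never vanish for real $\tau$. The equivalence is then Wiener's Tauberian theorem (Wiener, 1932).

## 5. Historical Context and Outlook

Belkin et al. (2012) computed the $t^{-1/2}$ term of the graph Laplacian at boundaries, intersections and edges. Pal and Tewodrose (2025a,b) treated kinks and introduced the generalized normal. Brosse and Dalalyan (2026) studied Gaussian boundary layers on manifolds with corners. These works start from a prescribed local geometry. We are not aware of an earlier converse for the generalized normal.

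The closest rectifiability results assume that the whole blow-up converges. Del Nin (2021) proved that the points where a locally integrable function has a nonconstant $L^1$ blow-up limit lie on countably many Lipschitz graphs. Mattila (2005) and De Masi (2025) treated measures with unique blow-ups. Theorem 1.1 needs the convergence of a single first moment. It does not contain those results, which have no threshold, and Theorem 1.2 shows that under our hypothesis the threshold is unavoidable. Mattila and Preiss (1995) and Villa (2022) obtained rectifiability from principal values and centers of mass of a measure satisfying density conditions. Here no measure on the border is given.

Several ideas in the proofs come from earlier work. The use of Gaussian analyticity to confine a set to an analytic variety follows Kirchheim and Preiss (2002). The set $Z(\theta,v)$ is an analogue, for $v\ne0$, of the stationary critical points of Magnanini and Sakaguchi (1997). Proposition 3(a) is a Federer-type dimension estimate. The alternative between thin and flat balls in Proposition 3(b) is in the spirit of Naber and Valtorta (2017).

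We leave the following questions open:

- Can the exceptional null set in Theorem 1.1 be removed, as it can in Del Nin's theorem?
- Does the same threshold hold when distances are measured by paths inside $M$?
- What happens for kernels whose Mellin transform has zeros?
- Is there a quantitative version of Lemma 2, giving a finite-sample bound on the size of a detected edge?
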